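\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}[1]{\Big\langle #1\Big\rangle}
\newcommand{\TT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{On the Timing and the Peak of Epidemic Propagation\\ over Reciprocal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when infections occur in the susceptible-infected-recovered (SIR) model over an undirected or, more generally, reciprocal contact network. Suppose that $k$ eigenvalues of the effective next-generation matrix start above one, and call the instants at which they reach one the threshold times. We prove that the fraction of the population infected at least $L$ mean infectious periods away from every threshold time and from time zero is at most $31/L$. The constant is the same for all reciprocal networks, rates and initial conditions. We also prove that an epidemic of final size $Z$ has peak prevalence at least $Z^2/(104(k+1))$. Both bounds are optimal up to constant factors, and both fail without reciprocity. The first bound extends to arbitrary infectiousness profiles of bounded duration. Finally, with suitable stopping times in place of the threshold times, both bounds hold asymptotically for the Markov-chain SIR model on large undirected networks with weak individual contacts, bounded reproduction number, and a bounded number of eigenvalues above the threshold.
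\end{abstract}

\section{Introduction}

\subsection{Motivation and problem description}

The scalar SIR model of Kermack and McKendrick~\cite{KM} says whether an epidemic occurs, when it occurs, and how high it rises. The infections gather around the instant at which the effective reproduction number equals one, and an outbreak that reaches a fraction $Z$ of the population has a peak of order $Z^2$. Thus a large epidemic cannot be slow.

For the network SIR model, Mei, Mohagheghi, Zampieri and Bullo~\cite{MMZB} show that the dominant eigenvalue of $(\beta/\gamma)\diag(s(t))A$ decreases and falls below one in finite time. After that time a weighted average of the infected fractions decays. Their simulation also shows an aggregate curve shaped like the scalar one. However, the statements about the time and the height of the scalar peak have no counterpart among their network results. The dominant eigenvalue cannot supply one: it may be held above one by a small remote community while the epidemic runs its whole course elsewhere.

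We therefore ask two questions. Does the spectrum of the network determine when the infections take place? And how far can network structure alone flatten an epidemic of a given size? For reciprocal contacts we answer both by following all the eigenvalues through the threshold.

\subsection{Literature review}

Spectral threshold conditions for network epidemics go back to Lajmanovich and Yorke~\cite{LY}. Draief et al.~\cite{DGM} and Lemonnier et al.~\cite{LSV} bound the final size of stochastic epidemics by means of a spectral radius. These bounds concern the total number of infections, not their timing.

The closest work on the transient of the network SIR model, after~\cite{MMZB}, is by Alutto et al.~\cite{ACCF}. For interaction matrices of rank one they prove that a weighted aggregate of the infected fractions is unimodal, with its peak at the threshold time, and that the curve of each node changes monotonicity at most twice. For higher rank they give numerical examples with several peaks.

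For the mean-field SIS model on an undirected network at or below the threshold, with unit recovery rate, the prevalence is at most $1/(1+t)$. Persoons and Van Mieghem~\cite{PVM} present a proof, which they attribute to an anonymous preprint. Our estimate has the same order and is likewise independent of the network. It also applies while many eigenvalues are above the threshold, where a bound on the Rayleigh quotient gives no decay.

Hoen et al.~\cite{Hoen} attribute repeated outbreaks to community structure. Long plateaus have been explained by network structure~\cite{TKH,ABK} and by changes in behavior~\cite{Weitz}. These works exhibit mechanisms. We are not aware of an earlier theorem that limits how flat an epidemic can be on a general reciprocal network.

Three of our tools have classical sources. Lemma~\ref{lem:gap} is a form of the Temple--Kato inequality~\cite{Kato} for a matrix pencil. Lemma~\ref{lem:double} is a level-set iteration in the style of De Giorgi and Stampacchia. Section~\ref{sec:markov} uses the construction of Sellke~\cite{Sellke} and a covering argument of the kind used by Basak and Mukherjee~\cite{BM} for spin systems.

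\subsection{Statement of Contribution}

Our main result, Theorem~\ref{thm:main}, concerns the network SIR model with reciprocal contacts and an arbitrary initial condition. Its first part is an inequality of Poincar\'e type for the distribution of infection times, in which the network enters only through the threshold times. Its second part shows that infections concentrate around these times and time zero. The bound does not depend on the number of nodes, the degrees, the reproduction number, or even the number of threshold times. Its third part bounds the prevalence from below on any time interval, and shows that a long plateau requires many eigenvalues to pass through the threshold while it lasts.

Theorem~\ref{thm:sharp} shows that the concentration and peak bounds have the right order and that reciprocity cannot be dropped. The numerical constants are not optimized. Theorem~\ref{thm:age} gives concentration for node-dependent infectiousness profiles of bounded duration. Theorem~\ref{thm:markov} treats the Markov chain itself, on large undirected networks with weak individual contacts, bounded reproduction number, and boundedly many eigenvalues above the threshold. It covers the whole time axis and allows a single initial case.

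\subsection{Organization}

Section~\ref{sec:setup} fixes the notation. Sections~\ref{sec:sir}, \ref{sec:age} and~\ref{sec:markov} treat the deterministic, infection-age and Markov-chain models. Section~\ref{sec:conclusion} concludes.

\section{Model Set-Up and Notations}\label{sec:setup}

\emph{a) Contact Network:} Node $i\in\{1,\dots,n\}$ holds a share $p_i>0$ of the population, with $\sum_ip_i=1$. The contact matrix $A$ is nonnegative and \emph{reciprocal}:
\[
p_ia_{ij}=p_ja_{ji}\qquad\text{for all }i,j.
\]
An undirected weighted graph of individuals corresponds to $p_i=1/n$ and $A=A^\top$. Connectivity is not required. The infection and recovery rates are $\beta,\gamma>0$, and $B=(\beta/\gamma)A$.

\emph{b) Node States and Aggregates:} The susceptible, infected and recovered fractions are nonnegative, sum to one at each node, and satisfy
\begin{equation}\label{eq:sir}
\dot s=-\beta\diag(s)Ax,\qquad \dot x=\beta\diag(s)Ax-\gamma x,\qquad \dot r=\gamma x .
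\end{equation}
Since $\gamma\int_0^\infty x_i\,dt\le1$ and $\dot x$ is bounded, we have $x(t)\to0$, and $s_i(\infty)>0$ whenever $s_i(0)>0$. Let $c(t)=s(0)-s(t)$. The \emph{prevalence}, the \emph{incidence measure} and the \emph{final size} are
\[
\bar x=\sum_ip_ix_i,\qquad d\mu=\sum_ip_i\,dc_i,\qquad Z=\bar x(0)+\mu([0,\infty)).
\]
Thus $\mu([a,b])$ is the fraction of the population newly infected during $[a,b]$, and
\begin{equation}\label{eq:balance}
\mu([a,b])=\bar x(b)-\bar x(a)+\gamma\int_a^b\bar x\,dt .
\end{equation}

\emph{c) Frequently Used Notations:} Products, quotients and integrals of vectors are taken entrywise. Integrals without limits are over $[0,\infty)$. We write $\av{v}=\sum_ip_iv_i$, $\av{v,w}=\av{vw}$ and $\|v\|^2=\av{v^2}$. For vectors indexed by a subset of the nodes, the sums run over that subset. Reciprocity means that $B$ is self-adjoint for this inner product. For a self-adjoint matrix $H$, the number of negative eigenvalues is $\nu(H)$. Eigenvalues are counted with multiplicity, and $\preceq$ is the semidefinite order.

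\emph{d) Threshold Times:} The effective next-generation matrix $\diag(s(t))B$ has the same eigenvalues as the self-adjoint matrix $\diag(s(t))^{1/2}B\diag(s(t))^{1/2}$. Denote them by $R_1(t)\ge\dots\ge R_n(t)$. Let $k$ be the number of $l$ with $R_l(0)>1$. The \emph{threshold times} are
\[
\tau_l=\inf\{t\ge0\mid R_l(t)\le1\},\qquad l=1,\dots,k.
\]
The last of them, $\tau_1$, is the time studied in~\cite{MMZB}. Let $\TT$ consist of $0$ and the finite threshold times, and set
\[
\delta(t)=\operatorname{dist}(t,\TT),\qquad F(L)=\mu(\{t\mid\delta(t)\ge L\}).
\]
The function $F$ is continuous and non-increasing, with values in $[0,1]$.

Let $U=\{i\mid s_i(0)>0\}$, and let $B_U$ be the corresponding principal submatrix of $B$. On $U$ define
\[
D=1/s,\qquad h=\log\big(s(0)/s\big),\qquad H(t)=\diag(D(t))-B_U ,
\]
so that $dh=D\,dc$ and $dD=D^2dc$. By Sylvester's law of inertia, $\nu(H(t))$ is the number of $l$ with $R_l(t)>1$. This number is non-increasing, because $H(t)$ is non-decreasing. Hence
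\begin{equation}\label{eq:inertia}
\nu(H(t))=\#\{l\mid\tau_l>t\}.
\end{equation}
Since $I-B_U\preceq H(0)$, interlacing shows that $k$ is at most the number of eigenvalues of $A$ above $\gamma/\beta$.

In all proofs we rescale time so that $\gamma=1$.

\section{Susceptible-Infected-Recovered Model}\label{sec:sir}

\subsection{Scalar SIR model}

We first record the scalar facts that serve as a benchmark.

\begin{lemma}[Peak and final size of the scalar SIR model]\label{lem:scalar}
Let $n=1$, $B=R>1$, $r(0)=0$ and $0<x(0)<y:=1-1/R$. Then
\begin{enumerate}
\item the prevalence peaks at $\tau_1$, and $Z>y$;
\item as $x(0)\to0$, the final size tends to the positive root $z$ of $1-z=e^{-Rz}$, and the peak tends to $y+(1-y)\log(1-y)$, which is smaller than $y^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\dot x=(Rs-1)x$ and $s(\infty)<s(\tau_1)=1/R$. The limits follow from the classical formulas in~\cite[Lemma~6]{MMZB}. Finally, $y+(1-y)\log(1-y)=\sum_{j\ge2}y^j/(j(j-1))<y^2$.
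\end{proof}

\subsection{Network SIR model}

\begin{theorem}[Timing and peak of the network SIR model]\label{thm:main}
Consider model~\eqref{eq:sir} over a reciprocal network, with any initial condition.
\begin{enumerate}
\item (Incidence inequality) Every Lipschitz function $\zeta:[0,\infty)\to[0,1]$ that vanishes on $\TT$ satisfies
\begin{equation}\label{eq:main}
\Big(\int\zeta^2d\mu\Big)^3\le\sum_ip_i\Big(\int\zeta^2dc_i\Big)^3\le\frac{240}{\gamma^2}\int\dot\zeta^2\,d\mu .
\end{equation}
\item (Concentration at the threshold times) For every $L>0$,
\[
F(L)\le\frac{31}{\gamma L}.
\]
\item (Lower bound on the peak) Let $0\le a<b\le\infty$, and let $m$ be the number of threshold times in $(a,b)$. For a nonempty set $V$ of nodes, put $p_V=\sum_{i\in V}p_i$ and $Z_V=\sum_{i\in V}p_i\big(x_i(a)+s_i(a)-s_i(b)\big)$. Then
\[
\sup_{a\le t\le b}\bar x(t)\ge\frac{Z_V^2}{104\,(m+1)\,p_V}.
\qquad\text{In particular,}\qquad
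\max_{t\ge0}\bar x(t)\ge\frac{Z^2}{104\,(k+1)}.
\]
\end{enumerate}
\end{theorem}

Suppose, for example, that only the dominant eigenvalue of $A$ exceeds $\gamma/\beta$. Then the infections concentrate around $0$ and the threshold time of~\cite{MMZB}, and the peak is at least $Z^2/208$, whatever the size and the degree distribution of the network. As a second example, suppose that $P/2\le\bar x\le P$ on an interval of length $T$. By~\eqref{eq:balance} and statement~(iii), this plateau contains at least $P(\gamma T)^2/416-1$ threshold times.

The proof has two ingredients. Between threshold times the inertia of $H(t)$ is constant, and this gives a quadratic inequality for the whole network. At each node, the depletion of susceptibles gives an opposite inequality with a cubic gain.

\begin{lemma}[Inequality from constant inertia]\label{lem:gap}
Let $H$ and $W\succeq0$ be self-adjoint, and suppose that $\nu(H+\theta W)=\nu(H)$ for all $\theta\in[0,1)$. If $(H+W)v-Hu=Wy$, then
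\[
\av{v,(H+W)v}-\av{u,Hu}\le\av{y,Wy}.
\]
\end{lemma}

\begin{proof}
By restricting to the orthogonal complement of $\ker H\cap\ker W$, we may assume that this intersection is trivial. We claim that $H_\theta=H+\theta W$ is then invertible for $0<\theta<1$. If $H_\theta z=0$ with $z\ne0$, then $Wz\neq0$. So $H=H_\theta-\theta W$ is negative definite on the span of $z$ and the negative eigenspaces of $H_\theta$. This gives $\nu(H)>\nu(H_\theta)$, a contradiction.

The self-adjoint matrix $G=W^{1/2}H_{1/2}^{-1}W^{1/2}$ satisfies $\det(I+\theta G)=\det H_{1/2+\theta}/\det H_{1/2}\ne0$ for $|\theta|<1/2$. Hence $\|G\|\le2$. Put $d=u-v$ and $a=y-v$. The hypothesis reads $Hd=-Wa$, that is, $H_{1/2}d=W(d/2-a)$. Therefore
\[
\|W^{1/2}d\|=\|GW^{1/2}(d/2-a)\|\le\|W^{1/2}(d-2a)\|,
\]
which is equivalent to $\av{a,W(a-d)}\ge0$. Expanding and using $Hd=-Wa$ again, we find
\[
\av{y,Wy}-\av{v,(H+W)v}+\av{u,Hu}=\av{a,W(a-d)} .\qedhere
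\]
\end{proof}

For $\xi\in[0,1]$ and $\psi\in\real$, define
\[
q(\xi,\psi)=\psi^2+\max_{|g|\le4}\Big(\psi g-\frac{\xi g^2}{16}\Big).
\]
Note that $q(\xi,\psi)\ge\psi^2$ and $q(\xi,0)=0$.

\begin{lemma}[Inequality at a single node]\label{lem:node}
Let $s:[0,\infty)\to(0,1]$ be absolutely continuous and non-increasing, with $s(\infty)>0$. Put $dc=-ds$, $D=1/s$ and $dh=D\,dc$. Let $\xi$ and $\chi$ be bounded measurable functions with $0\le\xi\le1$, and define
\begin{equation}\label{eq:defs}
\psi=\xi-\chi,\qquad u(t)=\int_t^\infty\xi\,dc,\qquad\rho=u(0),\qquad\omega=-\inf_{t\ge0}\int_t^\infty\chi\,dh\ \ge0 .
\end{equation}
Then
\begin{equation}\label{eq:node}
\rho\int\chi\,dh-\rho^2D(0)-\int(uD-\psi)^2dc\ \ge\ \frac{\rho^3}{12}-\int q(\xi,\psi)\,dc-\omega .
\end{equation}
\end{lemma}

\begin{proof}
The case $\rho=0$ follows from $q\ge\psi^2$, so let $\rho>0$. Since $\xi\le1$, the function $s-u$ is non-increasing and positive. Choose $t_*$ with $u(t_*)=\rho/2$, and let $s_*=s(t_*)\ge\rho/2$. Define
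\[
y=\rho-2u,\qquad g=\min\{y/s,\,4\},\qquad g_*=y/s_* .
\]
Then $|g_*|\le2$. We claim that $|g|\le4$ and
\begin{equation}\label{eq:pointwise}
g-g_*\ge\max\{y^2/2,\ g^2/8\}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $t\le t_*$, then $y\le0$ and $s-s_*\ge|y|/2$. Hence $|g|\le|g_*|$ and $g-g_*\ge y^2/(2ss_*)\ge g^2/2\ge y^2/2$.
\item If $t\ge t_*$ and $y/s\le4$, then $y\ge0$ and $s_*-s\ge y/2$. Hence $g-g_*\ge y^2/(2ss_*)\ge y^2/2$. Moreover, $g_*\le y/(s+y/2)=2g/(2+g)$, so $g-g_*\ge g^2/(2+g)\ge g^2/6$.
\item If $y/s>4$, then $g-g_*\ge2=g^2/8\ge y^2/2$.
\end{itemize}
Because $\xi\,dc=-du$, we have $\int\xi y\,dc=0$ and $\int\xi y^2dc=\rho^3/3$. Averaging the two bounds in~\eqref{eq:pointwise} and integrating gives
\begin{equation}\label{eq:gain}
\int\xi g\,dc\ge\frac{\rho^3}{12}+\frac1{16}\int\xi g^2dc .
\end{equation}

Next, the function $w=(2u+gs)/\rho=\min\{1,(2u+4s)/\rho\}$ is non-increasing with values in $[0,1]$. With $\Theta(t)=\int_t^\infty\chi\,dh$, integration by parts yields
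\[
\int(1-w)\chi\,dh=(1-w(0))\,\Theta(0)+\int\Theta\,d(1-w)\ge-\omega .
\]
Since $\rho\le1$ and $\rho wD=2uD+g$, it follows that
\[
\rho\int\chi\,dh\ge\int\chi\,(2uD+g)\,dc-\omega .
\]
On the other hand, integrating $d(u^2D)$ gives $\rho^2D(0)+\int u^2D^2dc=2\int\xi uD\,dc$, so that
\[
\rho^2D(0)+\int(uD-\psi)^2dc=\int(2\chi uD+\psi^2)\,dc .
\]
The left side of~\eqref{eq:node} is therefore at least $\int(\xi g-\psi g-\psi^2)\,dc-\omega$. Now apply~\eqref{eq:gain}.
\end{proof}

The next lemma combines the two inequalities and does not use the differential equation. The tolerance $\alpha$ is needed only in Section~\ref{sec:markov}; elsewhere $\alpha=0$.

\begin{lemma}[Network estimate]\label{lem:core}
For each $i\in U$, let $s_i,\xi_i,\chi_i$ be as in Lemma~\ref{lem:node}, and define the vectors $\psi,u,\rho,\omega$ by~\eqref{eq:defs}. Let $H(t)=\diag(D(t))-B_U$, let $\alpha\ge0$, and let $0=t_0\le\dots\le t_m<t_{m+1}=\infty$. Suppose that, for each interval $I_j=[t_j,t_{j+1})$,
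\begin{itemize}
\item[(a)] $\nu\big(H(t)+(j+1)\alpha I\big)=\nu\big(H(t_j)+j\alpha I\big)$ for all $t\in I_j$, and
\item[(b)] $\big\|B_U\int_{I_j}\xi\,dc-\int_{I_j}\chi\,dh\big\|\le2\alpha$.
\end{itemize}
Then
\[
\av{\rho^3}\le12\Av{\int q(\xi,\psi)\,dc}+12\av{\omega}+12(m+3)^3\alpha .
\]
\end{lemma}

\begin{proof}
Put $H_j=H(t_j)+j\alpha I$, $u_j=u(t_j)$ and $G_j=\int_{I_j}(uD-\psi)^2dc$. We claim that
\begin{equation}\label{eq:step}
\av{u_{j+1},H_{j+1}u_{j+1}}-\av{u_j,H_ju_j}\le\av{G_j}+(m+3)^2\alpha .
\end{equation}
If $I_j$ is empty, the left side is $\alpha\|u_j\|^2\le\alpha$. Otherwise let
\[
w=D(t_{j+1})-D(t_j)=\int_{I_j}D^2dc,\qquad W=H_{j+1}-H_j=\diag(w)+\alpha I .
\]
For each $\theta\in[0,1)$, continuity gives $t\in I_j$ with $H_j\preceq H_j+\theta W\preceq H(t)+(j+1)\alpha I$. By~(a), the pair $(H_j,W)$ satisfies the inertia hypothesis of Lemma~\ref{lem:gap}.

From $d(Du)=(uD-\xi)D\,dc$ and~(b) we obtain
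\[
H_{j+1}u_{j+1}-H_ju_j=v+e,\qquad v=\int_{I_j}(uD-\psi)D\,dc,\qquad\|e\|\le(m+3)\alpha .
\]
Here $e$ is the sum of the vector in~(b) and $\alpha\big((j+1)u_{j+1}-ju_j\big)$. The Cauchy--Schwarz inequality gives $v^2\le G_jw$ entrywise, and then
\[
(v+e)^2\le(G_j+e^2/\alpha)(w+\alpha),
\]
where $e^2/\alpha$ is read as $0$ if $\alpha=0$. Hence $v+e=Wy$ for a vector $y$ with $\av{y,Wy}\le\av{G_j}+(m+3)^2\alpha$. Lemma~\ref{lem:gap} now gives~\eqref{eq:step}.

Sum~\eqref{eq:step} over $j$, using $u_0=\rho$ and $u_{m+1}=0$. By~(b), replacing $B_U\rho$ with $\int\chi\,dh$ costs at most $2(m+1)\alpha$. Thus
\[
\Av{\rho\int\chi\,dh-\rho^2D(0)-\int(uD-\psi)^2dc}\le(m+1)\big((m+3)^2+2\big)\alpha\le(m+3)^3\alpha .
\]
It remains to apply Lemma~\ref{lem:node} at each node.
\end{proof}

\begin{lemma}[Doubling]\label{lem:double}
Let $F:[0,L]\to[0,1]$ be continuous and non-increasing. Suppose that $(b-a)F(b)\le K$ whenever $0\le a<b\le L$ and $F(a)\le2F(b)$. Then $LF(L)\le2K$.
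\end{lemma}

\begin{proof}
Assume $F(L)>0$ and let $\ell_0=L$. If $F(0)>2F(\ell_j)$, choose $\ell_{j+1}<\ell_j$ with $F(\ell_{j+1})=2F(\ell_j)$. Otherwise set $\ell_{j+1}=0$ and stop. The procedure ends because $F\le1$, and $L=\sum_j(\ell_j-\ell_{j+1})\le\sum_j2^{-j}K/F(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The first inequality is Jensen's. For the second, let $t_0<t_1<\cdots$ enumerate $\TT$, and take $\xi=\zeta^2$ and $\chi=\xi-\dot\xi$ at every node. Since $\dot c=\dot x+x$, integration by parts gives, for $0\le t\le t'\le\infty$,
\begin{equation}\label{eq:parts}
\int_t^{t'}\chi x\,d\sigma=\int_t^{t'}\xi\,dc+\xi(t)x(t)-\xi(t')x(t'),
\end{equation}
where the last term is zero if $t'=\infty$. Multiply by $B$, and recall that $\dot h=Bx$ on $U$ and $c=0$ outside $U$. Since $\xi$ vanishes on $\TT$, we obtain hypothesis~(b) of Lemma~\ref{lem:core} with $\alpha=0$. For $t'=\infty$ the right side of~\eqref{eq:parts} is nonnegative, so $\omega=0$. Hypothesis~(a) follows from~\eqref{eq:inertia}. Finally, $\psi=2\zeta\dot\zeta$, so that
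\begin{equation}\label{eq:q}
q(\xi,\psi)\le4\dot\zeta^2+\max_{v\in\real}\big(2\dot\zeta v-v^2/16\big)=20\dot\zeta^2 .
\end{equation}
Lemma~\ref{lem:core} yields~\eqref{eq:main}.

(ii) For $0\le a<b$, define the ramp
\begin{equation}\label{eq:ramp}
\zeta_{a,b}(t)=\min\Big\{1,\ \frac{\max\{\delta(t)-a,\,0\}}{b-a}\Big\}.
\end{equation}
Statement~(i) gives $F(b)^3\le240\,(F(a)-F(b))/(b-a)^2$. If $F(a)\le2F(b)$, then $(b-a)F(b)\le\sqrt{240}<15.5$. Apply Lemma~\ref{lem:double}.

(iii) Let $P$ be the supremum, and suppose that the claimed inequality fails. Put $L=12p_V/Z_V\ge12$. Let $\TT'$ consist of $a$, of $b$ if it is finite, and of the threshold times in $(a,b)$. Take $\zeta=\min\{1,\operatorname{dist}(\cdot,\TT')/L\}$ on $[a,b]$ and $\zeta=0$ elsewhere.

The set $N=\{t\in[a,b]\mid\zeta(t)<1\}$ is a union of at most $m+2$ intervals, of total length at most $2(m+1)L$. The first of them starts at $a$. By~\eqref{eq:balance},
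\begin{equation}\label{eq:windows}
\bar x(a)+\mu(N)\le2(m+1)(1+L)P\le\tfrac{13}{6}(m+1)LP<Z_V/4 .
\end{equation}
Hence $\sum_{i\in V}p_i\int\zeta^2dc_i\ge3Z_V/4$. Jensen's inequality on $V$ and statement~(i) give
\[
\frac{27}{64}\,\frac{Z_V^3}{p_V^2}\le\frac{240\,\mu(N)}{L^2}\le\frac5{12}\,\frac{Z_V^3}{p_V^2}.
\]
This is impossible, because $27/64>5/12$.
\end{proof}

\subsection{Sharpness and the role of reciprocity}

\begin{theorem}[Sharpness of the bounds]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item For every $L\ge1/\gamma$, some scalar epidemic has $F(L)\ge1/(20\gamma L)$.
\item For every $k\ge1$ and $z\in(0,1)$, there are epidemics on connected undirected networks with $k$ threshold times, with $Z$ arbitrarily close to $z$, and with $\max_t\bar x(t)\le Z^2/k$.
\item For every $\varepsilon>0$, there is an epidemic with $p_i=1/n$ and a positive, non-reciprocal matrix $A$ of rank one such that $Z\ge1/2$ and $\max_t\bar x(t)\le\varepsilon$.
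\end{enumerate}
\end{theorem}

In case~(iii) there is only one nonzero eigenvalue, and~\eqref{eq:balance} gives $F(L)\ge1/2-(2+3\gamma L)\varepsilon$. Thus, without reciprocity, statements~(ii) and~(iii) of Theorem~\ref{thm:main} fail for every choice of constants.

\begin{proof}
(i) In Lemma~\ref{lem:scalar} take $y=1/(10L)$, and take $x(0)$ so small that the peak is below $y^2$. By~\eqref{eq:balance}, $F(L)\ge y-(2+3L)y^2\ge1/(20L)$.

For the other statements we use the following observation. If all row sums of $\diag(s(\infty))B$ are smaller than one, then the peak and the final size are continuous under small changes of $B$. Indeed, solutions depend continuously on $B$ up to any fixed large time. After that time, $\max_ix_i$ is small and decays at a uniform exponential rate.

(ii) Choose $R$ with $1-z=e^{-Rz}$, and let $n=k$, $p_i=1/k$, $r(0)=0$ and $B=RI$. Fix $\sigma>0$. We have $x_i(t)\le x_i(0)e^{Rt}$ and $x_i(t)\to0$. So the $x_i(0)>0$ can be chosen successively, each as small as we wish, to make the sets $\{t\mid x_i(t)>\sigma\}$ disjoint. For small $\sigma$, Lemma~\ref{lem:scalar} shows that the peak is below $y^2/k<Z^2/k$ and that $Z$ is close to $z$. Since $Rs_i(\infty)<1$, we may add a small positive number to every entry of $B$.

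(iii) Fix $\sigma\in(0,1/2)$. Put $T=\log(1/\sigma)$ and $K=(1+T)/\sigma$, and choose $M>K/\sigma$. Let $B=ve_1^\top$, where $e_1$ is the first coordinate vector, $v_1=2$, and $v_i=M^i$ for $i\ge2$. Start with $x_1(0)=M^{-n}$ and everyone else susceptible. Node $1$ follows a scalar model, so $r_1(\infty)>1/2$ and $\dot r_1\le r_1+M^{-n}$. For $i\ge2$ we have $s_i=e^{-v_ir_1}$. In particular $Z>1/2$.

Let $i\ge2$. If $v_ir_1(t)<\sigma$, then $x_i(t)<\sigma$. If $v_ir_1(t)>K$, the differential inequality forces $t\ge T$ and $v_ir_1(t-T)\ge\sigma K-1=T$. In that case $x_i(t)\le e^{-T}+s_i(t-T)\le2\sigma$. At any time, at most one $i\ge2$ has $v_ir_1(t)\in[\sigma,K]$. Hence $\bar x\le2/n+2\sigma$, which can be made smaller than $\varepsilon$. The final row sums are at most $v_ie^{-v_i/2}\le2/e$. We may therefore replace $e_1$ with a nearby positive vector.
\end{proof}

\section{Infection-Age Model}\label{sec:age}

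Concentration does not depend on exponentially distributed infectious periods. Let each node $j$ have an infectiousness profile $\pi_j$, a probability density on $[0,T]$. Latent periods are allowed. The network form of the general model of~\cite{KM} is
\begin{equation}\label{eq:age}
\dot s_i(t)=-s_i(t)\Big(\varphi_i(t)+\sum_jb_{ij}\int_0^t\pi_j(t-\sigma)\,dc_j(\sigma)\Big).
\end{equation}
Here $\varphi_i\ge0$ is integrable and supported in $[0,T]$; it is the force of infection exerted by the initial cases. The objects $\mu$, $\TT$ and $F$ are defined from $s$ and $B$ as in Section~\ref{sec:setup}.

\begin{theorem}[Timing of the network infection-age model]\label{thm:age}
If $B$ is nonnegative and reciprocal, every solution of~\eqref{eq:age} with $s(0)\in[0,1]^n$ satisfies $F(L)\le38\,T/L$ for all $L>0$.
\end{theorem}

\begin{proof}
Rescale time so that $T=1$. The total force of infection is finite, so $s(\infty)$ is positive on $U$. Let $a\ge0$ and $b>a+2$, and put
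\[
\zeta=\zeta_{a+1,b-1},\qquad\kappa=\frac1{b-a-2},\qquad\chi=\zeta^2,\qquad\xi_i(t)=\int_0^1\chi(t+\theta)\,\pi_i(\theta)\,d\theta .
\]
If $\chi(t+\theta)>0$ with $\theta\in[0,1]$, then $\delta(t+\theta)>1$, so no point of $\TT$ lies in $[t,t+\theta]$. Also $\chi\varphi_i=0$. Fubini's theorem therefore gives $\int_{I_j}\chi\,dh=B_U\int_{I_j}\xi\,dc$ on each interval $I_j$ cut out by $\TT$. Since $\chi\ge0$, we have $\omega=0$. By~\eqref{eq:inertia}, Lemma~\ref{lem:core} applies with $\alpha=0$.

Because $\zeta$ is $\kappa$-Lipschitz, $|\sqrt{\xi_i}-\zeta|\le\kappa$. Thus $|\psi_i|\le2\kappa$ and $|\psi_i|\le2\kappa\sqrt{\xi_i}+\kappa^2$, whence
\[
q(\xi_i,\psi_i)\le4\kappa^2+16\kappa^2+4\kappa^2=24\kappa^2 .
\]
Moreover, $\xi_i=\chi=0$ where $\delta\le a$, and $\xi_i=\chi=1$ where $\delta\ge b$. We conclude that
\[
F(b)^3\le288\,\frac{F(a)-F(b)}{(b-a-2)^2}.
\]
If $F(a)\le2F(b)$, then $(b-a)F(b)\le2+\sqrt{288}<19$. This bound is trivial when $b-a\le2$. Apply Lemma~\ref{lem:double}.
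\end{proof}

\section{Markov-Chain Model}\label{sec:markov}

Now the nodes are individuals, $p_i=1/n$, and $A$ is symmetric. Let $X_i(t)$ indicate that $i$ is infected at time $t$, and let $C_i(t)$ indicate that $i$ becomes infected during $(0,t]$. A susceptible individual $i$ is infected at rate $\beta\sum_ja_{ij}X_j$, and an infected individual recovers at rate $\gamma$. The initial state is deterministic and arbitrary. The final size is $Z=\av{X(0)+C(\infty)}$.

The chain need not stay close to the solution of~\eqref{eq:sir}. It may die out at once, or cross a bottleneck only after a random delay. The bounds nevertheless persist.

\begin{theorem}[Timing and peak of the Markov-chain SIR model]\label{thm:markov}
Fix $k\ge0$ and $\Lambda<\infty$. Consider a sequence of such chains with $n\to\infty$, in which $B=(\beta/\gamma)A$ has spectral radius at most $\Lambda$, has at most $k$ eigenvalues above one, and satisfies $\max_{i,j}b_{ij}\to0$. Each chain has stopping times $t_1,\dots,t_k\in[0,\infty]$ such that, for every $\varepsilon>0$, the following hold with probability tending to one:
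\begin{enumerate}
\item for all $L>0$, the fraction of the population that becomes infected at distance at least $L$ from $\{0,t_1,\dots,t_k\}$ is at most $31/(\gamma L)+\varepsilon$;
\item $\max_t\av{X(t)}\ge Z^2/(104(k+1))-\varepsilon$.
\end{enumerate}
\end{theorem}

Take $\gamma=1$, and let $U$ be the set of initially susceptible individuals. Define
\[
J(t)=\int_0^tX\,d\sigma,\qquad h=BJ,\qquad M=X(0)+C-X-J .
\]
On $U$ put $s=e^{-h}$ and $c=1-s$, and outside $U$ put $c=0$. With $f=BX=\dot h$ and $E=B(C-c-M)$, we have the exact relation
\begin{equation}\label{eq:noisy}
f+h=f(0)+Bc+E .
\end{equation}

\begin{lemma}[Uniform smallness of the noise]\label{lem:noise}
Under the assumptions of Theorem~\ref{thm:markov},
\[
\eta:=\sup_{t\ge0}\big(\|E(t)\|+|\av{C(t)-c(t)}|+|\av{M(t)}|\big)\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Since $\av{\one,B\one}\le\Lambda$, we have $\vartheta^2:=n^{-1}\sum_{i,j}b_{ij}^2\le\Lambda\max_{i,j}b_{ij}\to0$. The $M_i$ are the compensated recovery processes. They are orthogonal martingales with $\mathbb{E}M_i(\infty)^2\le1$. Doob's inequality gives
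\[
\mathbb{E}\sup_t\|BM(t)\|^2\le4\vartheta^2,\qquad\mathbb{E}\sup_t\av{M(t)}^2\le4/n .
\]

To treat $C-c$, construct the chain as in~\cite{Sellke}. Each individual receives a resistance $Q_i$ and an infectious period, all independent and exponential with mean one. An individual $i\in U$ is infected when $h_i$ reaches $Q_i$. Then $C(t)-c(t)=N(h(t))$, where
\[
N(v)_i=\one_{\{i\in U\}}\big(\one_{\{Q_i\le v_i\}}-1+e^{-v_i}\big).
\]
By the law of large numbers for the squared infectious periods, $\|J(\infty)\|\le2$ with probability tending to one. On that event, $h(t)$ stays in $\mathcal{H}=\{Bv\mid v\ge0,\ \|v\|\le2\}$. So it suffices to bound $BN$ and $\av{N}$ uniformly on $\mathcal{H}$.

Fix $\kappa\in(0,1)$. Let $\Pi$ be the orthogonal projection onto the span of $\one$ and the eigenvectors of $B$ whose eigenvalues exceed $\kappa$ in modulus. Its rank $\ell$ is at most $1+n\vartheta^2/\kappa^2=o(n)$. Each point of $\mathcal{H}$ lies within $2\kappa$ of the ball of radius $2\Lambda$ in the range of $\Pi$. Hence $\mathcal{H}$ has a $6\kappa$-net $\mathcal{N}\subset\mathcal{H}$ with at most $(1+4\Lambda/\kappa)^\ell$ points. The unit sphere in the range of $\Pi$ has a $1/2$-net $\mathcal{W}$ with at most $5^\ell$ points.

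For fixed $v\in\mathcal{N}$ and $w\in\mathcal{W}$, Hoeffding's inequality shows that the bounds
\[
\av{w,N(v)}\le\kappa,\qquad\#\{i\mid|Q_i-v_i|\le\sqrt\kappa\}\le3n\sqrt\kappa
\]
fail with probability at most $e^{-2n\kappa^2}$ each. There are $e^{o(n)}$ pairs, so all these bounds hold with probability tending to one. In that case $\|\Pi N(v)\|\le2\kappa$ for all $v\in\mathcal{N}$.

Given $v'\in\mathcal{H}$, choose $v\in\mathcal{N}$ within $6\kappa$ of it. The indicators in $N(v)_i$ and $N(v')_i$ agree unless $|Q_i-v_i|\le\sqrt\kappa$ or $|v_i-v_i'|>\sqrt\kappa$. Therefore
\[
\|N(v')-N(v)\|\le(3\sqrt\kappa+36\kappa)^{1/2}+6\kappa\le13\kappa^{1/4}.
\]
It follows that $|\av{N(v')}|\le\|\Pi N(v')\|\le15\kappa^{1/4}$ and $\|BN(v')\|\le15\Lambda\kappa^{1/4}+\kappa$. As $\kappa$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
By Lemma~\ref{lem:noise}, there are deterministic numbers $\alpha\in(0,1)$ with $\alpha\to0$ and $\mathbb{P}(\eta\le\alpha)\to1$. Let $H(t)=\diag(e^{h(t)})-B_U$ on $U$. Set $t_0=0$ and, as long as $t_j$ is finite,
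\[
t_{j+1}=\inf\big\{t\ge t_j\mid\nu\big(H(t)+(j+1)\alpha I\big)<\nu\big(H(t_j)+j\alpha I\big)\big\}.
\]
These are stopping times. A finite infimum is attained, because $H$ is continuous and $\nu$ is lower semicontinuous. Since $\nu(H(0))\le k$, the last finite time $t_m$ has $m\le k$. Set the later ones equal to $\infty$. Hypothesis~(a) of Lemma~\ref{lem:core} holds by construction. Define $\delta$, the ramps~\eqref{eq:ramp}, and $F$ from $\TT=\{t_0,\dots,t_m\}$ and $d\mu=d\av{c}$.

Work on the event $\eta\le\alpha$, and fix $L_0\ge1$. Implied constants below depend only on $k$, $\Lambda$ and $L_0$. Let $\zeta=\zeta_{a,b}$ with $0\le a$ and $a+1\le b\le L_0$. Put $\xi=\zeta^2$ and $\chi=\xi-\dot\xi$, and note that $\chi\ge-\dot\zeta^2\ge-1$. Integrating~\eqref{eq:noisy} by parts gives
\begin{equation}\label{eq:noisyparts}
\int_t^{t'}\chi\,dh=B\int_t^{t'}\xi\,dc+\big[\xi\,(E-f)\big]_t^{t'}-\int_t^{t'}\dot\xi E\,d\sigma .
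\end{equation}
The variation of $\xi$ is at most $2$ on each bounded interval $I_j$ and equals $1$ on the last one. Also $f(\infty)=0$. Hence hypothesis~(b) holds.

We next bound $\omega$. Let $\Theta(t)=\int_t^\infty\chi\,dh$. By~\eqref{eq:noisyparts}, entrywise,
\[
\Theta(t)\ge-|E(t)|-|E(\infty)|-\int|\dot\xi|\,|E|\,d\sigma .
\]
Since $\chi=1$ where $\delta>L_0$, only times with $\delta(t)\le L_0$ matter in the definition of $\omega$. For such $t$ and for $t'\in[t,t+\sqrt\alpha]$, we have $\Theta(t)\ge\Theta(t')-\sqrt\alpha\,B\one$, because $\chi\ge-1$ and $0\le f\le B\one$. Averaging over $t'$ gives
\[
\omega\le\sqrt\alpha\,B\one+\frac1{\sqrt\alpha}\int_{\{\delta\le L_0+1\}}|E|\,d\sigma+|E(\infty)|+\int|\dot\xi|\,|E|\,d\sigma .
\]
The set $\{\delta\le L_0+1\}$ has length at most $2(k+1)(L_0+1)$, so $\av{\omega}=O(\sqrt\alpha)$. Lemma~\ref{lem:core} and~\eqref{eq:q} now give, simultaneously for all these ramps,
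\begin{equation}\label{eq:noisymain}
\Big(\int\zeta^2d\mu\Big)^3\le240\int\dot\zeta^2d\mu+O(\sqrt\alpha).
\end{equation}
Moreover, on every interval, $\mu$ differs by at most $2\alpha$ from the true incidence measure $d\av{C}$.

(i) Take $L_0\ge62/\varepsilon$. Suppose that $F(L)>31/L$ for some $L\le L_0$, so that $F>31/L_0$ on $[0,L]$. Let $0\le a<b\le L$ and $F(a)\le2F(b)$. If $b-a\ge1$, then~\eqref{eq:noisymain} gives $(b-a)^2F(b)^2\le240+O(\sqrt\alpha)\le15.5^2$ for large $n$. If $b-a<1$, the same bound is trivial. Lemma~\ref{lem:double} then contradicts $F(L)>31/L$.

Thus $F(L)\le31/L$ for $L\le L_0$, and $F(L)\le\varepsilon/2$ for $L>L_0$. The set $\{\delta\ge L\}$ is a union of at most $k+1$ intervals, so passing to the true incidence costs at most $2(k+1)\alpha$.

(ii) We may assume $Z>\sqrt\varepsilon$. Take $L_0\ge12/\sqrt\varepsilon$, $L=12/Z$ and $\zeta=\zeta_{0,L}$. Suppose that $\max_t\av{X(t)}<Z^2/(104(k+1))$. By the definition of $M$, the balance~\eqref{eq:balance} holds for $\av{X}$ up to $O(\alpha)$. As in~\eqref{eq:windows}, we get $\av{X(0)}+\mu(\{\delta<L\})\le Z/4+O(\alpha)$. Then~\eqref{eq:noisymain} gives $\frac{27}{64}Z^3\le\frac5{12}Z^3+O(\sqrt\alpha)$, which is false for large $n$.
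\end{proof}

\section{Conclusion}\label{sec:conclusion}

On a reciprocal network, the infections of a deterministic SIR epidemic concentrate around the initial time and the times at which eigenvalues of the effective next-generation matrix reach one. With $k$ such eigenvalues, the smallest possible peak of an epidemic of size $Z$ has order $Z^2/(k+1)$. The concentration bound persists for infectiousness profiles of bounded duration, and both bounds persist asymptotically for the Markov chain under the assumptions of Theorem~\ref{thm:markov}.

We have not determined the best constants. The examples of Theorem~\ref{thm:sharp}(ii), taken near the threshold, have peaks asymptotic to $Z^2/(8k)$, and we do not know whether they are extremal. We also leave open the case of general profiles with unbounded support, and that of Markov chains with strong individual contacts.

\end{document}
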